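\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\greybox}[1]{\begin{tcolorbox}[colback=gray!10,colframe=gray!50,coltitle=black,breakable,title=\textbf{Guiding example}]#1\end{tcolorbox}}
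\allowdisplaybreaks

\title{How many point sensors replace a sensor schedule?\\ Sharp worst-case bounds for nonlinear filtering with bounded observation maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor placement in filtering and inverse problems is often relaxed to the choice of a measure, the sensor schedule, which must then be turned back into finitely many measurements. We determine how many measurements this takes if one fixed design is to serve every quantity of interest at once. The prior and the dimension of the signal are arbitrary. We assume additive Gaussian noise and a bounded observation map, so that the schedule has a finite total signal-to-noise ratio $B$. The design may spend $1+\eps$ times the budget. For every bounded function $f$ of the signal, its mean squared error must be at most $1+\delta$ times that of the schedule, plus $\beta\|f\|_\infty^2$. For $\eps\le1$, $\delta\le\eps/100$, $0\le\beta\le\delta^2$ and large $B$, the number of sensors needed in the worst case is, up to absolute constants,
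\[
\frac{B}{\eps\delta}\,\min\Big\{B,\ \log\frac B\beta\Big\},
\]
and independent sampling from the schedule attains this order. Thus the linear-size designs of linear Gaussian theory do not exist in general, and a purely relative error costs quadratically many sensors. In the latter case we find the leading constant up to a factor $1+O(\delta/\eps)$. We also prove an upper bound for the conditional entropies of all finite-valued quantities, and versions of the upper bounds that hold at all times of the filter.
\end{abstract}

\tableofcontents

\section{Main idea, prior work, and contributions}

An experimenter who tracks a hidden signal on a limited budget has to decide when to look. Choosing finitely many times is a combinatorial problem, and since Kiefer \cite{Kie59} the standard remedy has been to optimise over measures instead. See \cite{Puk06,HJM24} for overviews and \cite{MDH26} for linear Bayesian inverse problems. Pathiraja, Schillings and Wacker \cite{PSW25} carried this relaxation over to nonlinear filtering, where they call the measure a \emph{sensor schedule}. They leave open what a good schedule says about discrete observation times, for instance times sampled from it. The same rounding step arises whenever a relaxed design is deployed, as in \cite{JWB26}.

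For linear Gaussian models there is a very strong answer. A small design can approximate the information matrix in the Loewner order, and is then good for all quantities of interest at once \cite{SS11,BSS12,CNW16,ALSW21}. In a nonlinear model no fixed matrix describes the posterior, and the guarantees we know of are of other kinds. Greedy selection controls a single objective, the expected information gain \cite{KG05}. Recovery bounds for general priors \cite{RHSA26} control the reconstruction error of the signal, with a sample size that involves a covering number of the prior. Comparisons with erasure channels \cite{PW18} are the closest in spirit. They hold for arbitrary priors, but they fix a target and then average over the random choice of sensors, so they do not provide one design for all targets.

This manuscript develops the nonlinear counterpart of the linear theory. We assume Gaussian noise and a bounded observation map, and write $B$ for the total signal-to-noise ratio. Designs may exceed the budget by a small fixed fraction, and all tolerances in the following list are small and fixed. \textbf{The contributions are:}
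\begin{itemize}
\item With high probability, $O(B\log B)$ sensors sampled from a schedule match its mean squared error for \emph{all} bounded functions of the signal, up to a small relative and additive error. No smoothness, Markov property or bound on the dimension is used.
\item With $O(B^2)$ sensors the additive error disappears, and the guarantee covers all square-integrable functions, including indicators of arbitrarily rare events.
\item Both orders are optimal in the worst case as $B\to\infty$, among all choices of locations and weights, and so is the interpolation between them. In the quadratic regime, independent sampling has the optimal leading constant in the limit of small relative error.
\item With $O(B\log^2B)$ sensors, the conditional entropies of all finite-valued functions of the signal are matched up to a small relative and additive error.
\end{itemize}

The main obstacle is that the target may be chosen after the sensors, while the posterior in which a sensor has to be evaluated depends on all the other sensors. We handle this by switching the schedule off gradually while switching the sensors on in random order. The sensors that are still off are independent of the current posterior, so matrix concentration applies to them. This adapts the idea behind Pisier's inequality and its dimension-free form \cite{Pis86,IvHV20}. The quadratic bound needs a second argument, which follows the entire error operator along such a path and shows that only about $e^{B/2}$ of its eigenvalues matter.

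\subsection{Setup of guiding example: A particle in a periodic potential}
\greybox{A particle moves according to $\dd X(t)=-\sin X(t)\dd t+\dd W'_t$ on $[0,T]$, with $X(0)=0$ and a Brownian motion $W'$. A saturating sensor reads $Y_t=\tanh X(t)$ in Gaussian noise. Suppose that a schedule has been computed and must now be replaced by finitely many readings.

The data will be used by several people. One wants to know $X(T)$, another the time at which the particle first left its well, and a third whether it crossed a barrier ten times. Further questions will only be asked once the experiment is over. We want one set of readings that serves all of them nearly as well as the schedule would have.}

\subsection{Background on scheduled filtering}
The signal $X$ is a random element of a standard Borel space $\cX$, with law $\pi$. In filtering it is the whole hidden path, and in an inverse problem it is the unknown parameter. The noise-free reading at time $t\in[0,T]$ is $Y_t=Y(t,X)\in\R^d$, where $Y$ is jointly measurable. Our standing assumption is
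\begin{equation}\label{eq:bounded}
|Y(t,x)|\le1\qquad\text{for all }t,x.
\end{equation}
We call $(\cX,\pi,Y)$ a \textbf{model}. A \textbf{schedule} is a finite measure $\mu$ on $[0,T]$, and its total mass $|\mu|$ is its budget. It produces the observation
\begin{equation}\label{eq:obs}
\dd Z^\mu(t)=Y_t\dd\mu(t)+\dd\Delta_\mu(t),\qquad \Delta_\mu(t)=W(\mu[0,t]),
\end{equation}
where $W$ is a standard Brownian motion independent of $X$. An atom of mass $s$ at $t$ is a point sensor which reads $Y_t$ with noise $\mathcal N(0,s^{-1}I)$.

This is the scheduled filtering problem of \cite{PSW25} in normalised units. There the schedule is a probability measure, the observation map is $g$ and the noise covariance is $\Gamma(t)$. If $|\Gamma^{-1/2}g|^2\le B$, we obtain \eqref{eq:obs} by setting $Y=B^{-1/2}\Gamma^{-1/2}g$ and multiplying the schedule by $B$.

The likelihood ratio of $Z^\mu$ given $X=x$, relative to pure noise, is
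\begin{equation}\label{eq:lik}
\Lambda(x,z)=\exp\Big(\int Y(t,x)\cdot\dd z(t)-\frac12\int|Y(t,x)|^2\dd\mu(t)\Big).
\end{equation}
Hence two observations with independent noises and schedules $\mu,\nu$ give the same posterior as their sum, which is an observation with schedule $\mu+\nu$.

\subsection{Rounding a schedule as an experimental design task}
A \textbf{target} is a function $f\in L^2(\pi)$, and its error under $\mu$ is
\[
\cE_\mu(f)=\E\Var(f(X)\mid Z^\mu).
\]
For a finite-valued function $\Theta$ of $X$ we also consider the conditional entropy $\cH_\mu(\Theta)=H(\Theta\mid Z^\mu)$.

\begin{defn}
A schedule $\eta$ is a \textbf{$(\delta,\beta)$-substitute} for $\xi$ if
\[
\cE_\eta(f)\le(1+\delta)\,\cE_\xi(f)+\beta\|f\|_\infty^2\qquad\text{for every bounded measurable }f.
\]
We denote by $N^\star(B,\eps,\delta,\beta)$ the least $N$ such that, in every model, every schedule of budget $B$ has a $(\delta,\beta)$-substitute supported on at most $N$ points and of budget at most $(1+\eps)B$.
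\end{defn}

For $\beta=0$ the inequality extends to all of $L^2(\pi)$ by density. Since $t\mapsto Y_t$ is only measurable and $\cX$ is unrestricted, it is not obvious that $N^\star$ is finite.

\subsection{Structure of the Manuscript}
Section \ref{sec:results} motivates and states the main theorems. Section \ref{sec:upper} proves the upper bounds and section \ref{sec:lower} the lower bound. Section \ref{sec:filter} returns to filtering, and section \ref{sec:conclusion} lists what remains open. Two concentration inequalities are proved in appendix \ref{sec:app}.

\subsection{Notation}
\begin{itemize}
\item $\delta_t$, with a subscript, is a Dirac measure. Point processes are counting measures.
\item $\preceq$ is the Loewner order, and $\lambda_{\max}$ is the supremum of a quadratic form on the unit sphere.
\item $L_0^2(\varrho)$ consists of the mean-zero functions in $L^2(\varrho)$, and $z_+=\max\{z,0\}$.
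\item Logarithms are natural, $\log(B/0)=\infty$, and $C$ is a sufficiently large absolute constant.
\end{itemize}

\section{Replacing a sensor schedule by point sensors}\label{sec:results}

Given a schedule $\xi$ of budget $B$, the \textbf{sampled design} is
\begin{equation}\label{eq:sampled}
\eta_N=s\sum_{i=1}^N\delta_{t_i},\qquad s=\frac{(1+\eps)B}{N},\qquad t_1,\dots,t_N\text{ i.i.d. with law }\xi/B.
\end{equation}

\subsection{Preamble: Starving a single target}
Let $y>0$ and $\psi\in(0,1)$ be defined by
\begin{equation}\label{eq:psi}
y=(1+\eps)(1-e^{-y}),\qquad\psi=1-e^{-y}=\frac{y}{1+\eps}.
\end{equation}
Since $1+y/2\le y/(1-e^{-y})\le1+y$, we have $\eps\le y\le2\eps$. For $\eps\le1$ this gives $\eps/2\le\psi\le2\eps$.

The following heuristic explains why $\psi$ appears. Suppose a hidden sign is visible only on a set $A$ of times, with $\xi(A)=u$ small. Its error under $\xi$ is about $1-u$, so the sampled design fails on this target when $\eta_N(A)<u-\delta$. The number of sensors in $A$ is nearly Poisson with mean $(1+\eps)u/s$. Chernoff's bound with exponent $y$ gives the failure probability
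\[
\exp\Big(\frac{y(u-\delta)-(1+\eps)u(1-e^{-y})}{s}\Big)=\exp\Big(-\frac{\psi\delta N}{B}\Big).
\]
So $N$ should be $B/(\psi\delta)$ times the logarithm of the number of such targets. The budget leaves room for about $B$ disjoint sets $A$. In a nonlinear model, the schedule can also decode an index with about $e^{B/2}$ values which says which family of sets is in force. The upper bounds below say that no model is essentially worse than this.

\subsection{Linear Gaussian case}
For comparison, let $X$ be a standard Gaussian vector and $Y_t=a_t^\top X$, with the variance bound $|a_t|\le1$ in place of \eqref{eq:bounded}. The posterior covariance is $(I+M_\mu)^{-1}$, where $M_\mu=\int a_ta_t^\top\dd\mu$ and $\tr M_\xi\le B$. If $M_\eta\succeq M_\xi-\delta I$, then the posterior covariance grows by at most a factor $(1-\delta)^{-1}$. For fixed tolerances, sampling achieves this with $O(B\log B)$ points, and careful selection with $O(B)$ points \cite{BSS12,CNW16}.

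\subsection{Nonlinear case}

\begin{thm}[Sampling from the schedule]\label{thm:upper}
Assume \eqref{eq:bounded}, and let $|\xi|=B\ge1$, $0<\delta\le\eps\le1$ and $0<\alpha\le\frac12$. Each of the following conclusions holds with probability at least $1-\alpha$.
\begin{enumerate}[(a)]
\item If $0<\beta\le1$ and $N\ge\frac{48B}{\eps\delta}\big(2+\log\frac{B}{\alpha\beta}\big)$, then $\eta_N$ is a $(\delta,\beta)$-substitute for $\xi$.
\item If $N\ge\frac{CB}{\eps\delta}\big(B+\log\frac1{\alpha\delta}\big)$, then $\cE_{\eta_N}(f)\le(1+\delta)\cE_\xi(f)$ for all $f\in L^2(\pi)$.
\item If $N\ge\frac{CB}{\eps^3\delta}\log^2\frac{B}{\alpha\delta}$, then $\cH_{\eta_N}(\Theta)\le(1+\delta)\cH_\xi(\Theta)+\delta$ for all finite-valued functions $\Theta$ of $X$.
\end{enumerate}
\end{thm}

\begin{thm}[The optimal number of sensors]\label{thm:sharp}
Fix $0<\eps\le1$ and $0<\delta\le\eps/100$, and put $\ell=\min\{B/2,\log(B/\beta)\}$.
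\begin{enumerate}[(a)]
\item For all $B\ge B_0(\eps,\delta)$ and all $0\le\beta\le\delta^2$,
\[
\frac13\,\frac{B\ell}{\eps\delta}\ \le\ N^\star(B,\eps,\delta,\beta)\ \le\ 50\,\frac{B\ell}{\eps\delta}.
\]
\item With $\psi$ from \eqref{eq:psi},
\[
\frac{1}{2\psi\delta(1+20\delta/\eps)}\le\liminf_{B\to\infty}\frac{N^\star(B,\eps,\delta,0)}{B^2}\le\limsup_{B\to\infty}\frac{N^\star(B,\eps,\delta,0)}{B^2}\le\frac1{2\psi\log(1+\delta)}.
\]
\end{enumerate}
The upper bounds are attained by the sampled design. The lower bounds hold already for finite $\cX$ and $Y_t\in\{-1,1\}$.
\end{thm}

\begin{rem}
For fixed $\eps,\delta$ and $\beta>0$ in this range, $N^\star$ has order $B\log B$. In the linear Gaussian case the logarithm can be removed by choosing the points carefully. In nonlinear models no choice of points and weights removes it.
\end{rem}

\greybox{If the noise covariance in the units of \cite{PSW25} is $\Gamma$, then $B=1/\Gamma$. Theorem \ref{thm:upper}(a) covers the exit time, truncated at $T$, and the indicators of all events. It says little about ten barrier crossings if that event has probability below $\beta$. Part (b) covers this event, however rare it is, and also the unbounded target $X(T)$. Part (c) covers the information gained about any finite partition of path space, with a sample size that does not depend on the number of cells.}

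\section{Proving the upper bounds using interpolation}\label{sec:upper}
We first work with Poisson designs. Until section \ref{sec:finish}, $\xi$ is any schedule with $|\xi|\le B$, where $B\ge1$. The numbers $s,\lambda>0$ are free parameters, and $\Pi$ is a Poisson process with intensity $\lambda\xi$. We give its points independent uniform marks in $[0,1]$. The points with marks at most $\theta$ and above $\theta$ form independent Poisson processes $\Pi_{\le\theta}$ and $\Pi_{>\theta}$. Writing $r=1-\theta$, the second has intensity $r\lambda\xi$.

\subsection{The value of one more sensor}
Let $F_\mu$ stand for either $\cE_\mu(f)$ or $\cH_\mu(\Theta)$. Let $\varrho$ be the posterior given $Z^\mu$, let $\varrho_k=\varrho(\,\cdot\mid\Theta=k)$, and put $V_t=\tr\Cov_\varrho(Y_t)\le1$. In the two cases we define, respectively,
\[
Q_t^\mu=\E|\Cov_\varrho(f,Y_t)|^2,\qquad Q_t^\mu=\frac12\,\E\sum_k\varrho(\Theta=k)\,|\E_{\varrho_k}Y_t-\E_\varrho Y_t|^2.
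\]
The gain from one more sensor is $D_t^\mu=F_\mu-F_{\mu+s\delta_t}$. The next lemma collects standard facts about Gaussian channels; compare \cite{GSV05}.

\begin{lem}\label{lem:calculus}
For all schedules $\mu,\nu$ and all $b\ge0$:
\begin{enumerate}[(i)]
\item $F_\mu-F_{\mu+b\nu}=\int_0^b\int Q_t^{\mu+b'\nu}\dd\nu(t)\dd b'$.
\item $D_t^\mu\ge\frac{s}{1+s}Q_t^\mu$. For $F=\cE(f)$, more precisely, $D_t^\mu\ge\E\big[\frac{s}{1+sV_t}|\Cov_\varrho(f,Y_t)|^2\big]$.
\item $e^{-|\nu|}F_\mu\le F_{\mu+\nu}\le F_\mu$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Condition on $Z^\mu$, and let $(e_j)$ be an orthonormal basis of $L^2(\nu;\R^d)$. Observing $Z^{b\nu}$ is equivalent to observing the processes $b'\langle Y,e_j\rangle+W_j(b')$ for $b'\le b$, with independent Brownian motions $W_j$. Keep only the first $n$ of them. By the Kushner--Stratonovich equation \cite{BC09}, the posterior mean of a bounded function $\phi$ is a continuous martingale in $b$, with quadratic variation rate $\sum_{j\le n}\Cov(\phi,\langle Y,e_j\rangle)^2$. Apply It\^o's formula to $z^2$ with $\phi=f$ bounded, or to $(z+\gamma)\log(z+\gamma)$ with $\phi=\one\{\Theta=k\}$. Let $n\to\infty$, using bounded martingale convergence and Parseval's identity, and then let $\gamma\downarrow0$. The identity extends to $f\in L^2(\pi)$ because both sides are bounded quadratic forms.

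(ii) Condition on $Z^\mu$, and let $O$ be the new reading. Put $c=\Cov_\varrho(f,Y_t)$. Linear regression of $f$ on $c\cdot O$ reduces the variance by at least $|c|^2/(V_t+1/s)$. For the entropy, the gain is $\sum_k\varrho(\Theta=k)\KL(P_{O\mid\Theta=k}\|P_O)$. Hoeffding's lemma gives $\log\E e^{z\cdot(O-\E O)}\le(1+1/s)|z|^2/2$. By the Donsker--Varadhan inequality, the $k$th divergence is therefore at least $|\E_{\varrho_k}Y_t-\E_\varrho Y_t|^2/(2+2/s)$.

(iii) We have $0\le Q_t^\mu\le F_\mu$. For the variance this is Cauchy--Schwarz. For the entropy it follows from Pinsker's inequality, since $\KL(\varrho_k\|\varrho)=-\log\varrho(\Theta=k)$. Now apply (i) and Gr\"onwall's lemma.
\end{proof}

We now switch on the sensors in random order. The additional schedule $\mu_0$ below is zero except in section \ref{sec:diffusion}.

\begin{lem}\label{lem:order}
Let $\mu_0$ be a schedule, let $\kappa\ge0$ be bounded and measurable, and set
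\[
b(\theta)=\int_\theta^1\kappa,\qquad\mu_{[\theta]}=\mu_0+b(\theta)\xi+s\Pi_{\le\theta},\qquad h(\theta)=\E[F_{\mu_{[\theta]}}\mid\Pi].
\]
Then $h$ is absolutely continuous, $h(1)=F_{\mu_0+s\Pi}$, and $h(0)\le F_\xi$ if $b(0)\ge1$. For almost every $\theta$,
\begin{equation}\label{eq:order}
h'(\theta)=\E\Big[\kappa(\theta)\int Q_t^{\mu_{[\theta]}}\dd\xi(t)-\frac1r\int D_t^{\mu_{[\theta]}}\dd\Pi_{>\theta}(t)\ \Big|\ \Pi\Big].
\end{equation}
\end{lem}
\begin{proof}
Given $\Pi=\sum_{i\le n}\delta_{t_i}$, the function $h$ is the finite sum
\[
h(\theta)=\sum_{J\subset\{1,\dots,n\}}\theta^{|J|}(1-\theta)^{n-|J|}\,F_{\mu_0+b(\theta)\xi+s\sum_{i\in J}\delta_{t_i}}.
\]
Differentiating the factors $F$ gives the first term, by lemma \ref{lem:calculus}(i). Differentiating the weights gives, for each $i$, minus the mean of $D_{t_i}^{\mu_{[\theta]}}$ conditional on the $i$th mark exceeding $\theta$. That event has probability $r$, which gives the second term. The bound on $h(0)$ follows from lemma \ref{lem:calculus}(iii).
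\end{proof}

\subsection{Bounded targets}

\begin{prop}\label{prop:local}
Let $v>0$ and $\omega\ge0$ be such that $\E[V_t\one\{V_t>v\}]\le\omega$ for all $t$, under every schedule $\mu\ge\mu_0$. Let $L\ge2$ and $0<a<1$, and assume $s\lambda(1-a)\ge1+sv$. Then there is a random variable $R=R(\Pi)\ge0$ with $\E R\le s\lambda B(ave^{-L}+\omega)$ such that, for all bounded $f$,
\[
\cE_{\mu_0+s\Pi}(f)\le e^{2svL/a}\big(\cE_\xi(f)+R\|f\|_\infty^2\big).
\]
\end{prop}
\begin{rem}
By \eqref{eq:bounded} we may always take $\mu_0=0$, $v=1$ and $\omega=0$. The point of the proposition is that $R$ does not depend on $f$.
\end{rem}
\begin{proof}
In lemma \ref{lem:order} choose
\[
x=\frac a{\sqrt r},\qquad\kappa=\frac{s\lambda}{1+sv}\cdot\frac{1-e^{-x}}x.
\]
Since $(1-e^{-x})/x\ge1-x/2$, we have $b(0)\ge s\lambda(1-a)/(1+sv)\ge1$.

Fix $\theta$, and let $\varrho$ be the posterior given $Z^{\mu_{[\theta]}}$. On $L_0^2(\varrho)$ define operators by
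\[
\langle\phi,A_t\phi\rangle=\frac{\one\{V_t\le v\}}v|\Cov_\varrho(\phi,Y_t)|^2,\qquad M=(1-e^{-x})\,r\lambda\int A_t\dd\xi-x\int A_t\dd\Pi_{>\theta}.
\]
Then $A_t\succeq0$ and $\tr A_t\le1$. Write $\bar f=f-\E_\varrho f$. Cauchy--Schwarz and lemma \ref{lem:calculus}(ii) give, with expectations over the data,
\[
Q_t^{\mu_{[\theta]}}\le v\,\E\langle\bar f,A_t\bar f\rangle+\omega\|f\|_\infty^2,\qquad D_t^{\mu_{[\theta]}}\ge\frac{sv}{1+sv}\,\E\langle\bar f,A_t\bar f\rangle.
\]
Inserting these in \eqref{eq:order} and using $\kappa\le s\lambda$, we obtain
\[
h'(\theta)\le\frac{sv}{(1+sv)rx}\,\E[\langle\bar f,M\bar f\rangle\mid\Pi]+s\lambda B\omega\|f\|_\infty^2.
\]
Now $\langle\bar f,M\bar f\rangle\le L\Var_\varrho f+(\lambda_{\max}(M)-L)_+\|f\|_\infty^2$, and $\E[\Var_\varrho f\mid\Pi]=h(\theta)$. Hence
\[
h'(\theta)\le\frac{svL}{a\sqrt r}\,h(\theta)+R_\theta\|f\|_\infty^2,\qquad R_\theta=\frac{sv}{a\sqrt r}\,\E[(\lambda_{\max}(M)-L)_+\mid\Pi]+s\lambda B\omega.
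\]
The variable $R_\theta$ does not involve $f$. It is measurable, since $\lambda_{\max}$ can be computed on a fixed countable family of simple functions.

Once we stop conditioning on $\Pi$, the posterior $\varrho$ is independent of $\Pi_{>\theta}$, because $\mu_{[\theta]}$ involves only $\Pi_{\le\theta}$. Lemma \ref{lem:chernoff}, applied conditionally on $\varrho$, gives
\[
\E(\lambda_{\max}(M)-L)_+\le\tfrac12e^{-L}x^2r\lambda B=\tfrac12e^{-L}a^2\lambda B.
\]
Put $R=\int_0^1R_\theta\dd\theta$. The claim follows from Gr\"onwall's lemma and $\int_0^1r^{-1/2}\dd r=2$.
\end{proof}

\subsection{Purely relative error}
To remove the additive error we treat $\cE_\mu$ as a quadratic form on $L_0^2(\pi)$. Fix a finite-dimensional subspace $\mathcal V\subset L_0^2(\pi)$, and identify quadratic forms on $\mathcal V$ with symmetric operators. By lemma \ref{lem:calculus}(iii), $e^{-|\mu|}I\preceq\cE_\mu\preceq I$.

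We first bound the number of directions about which $\xi$ is appreciably informative. The truncation in the proof is the one used in strong converses to the channel coding theorem.

\begin{lem}\label{lem:count}
For $q\ge2$, the operator $\cE_\xi$ has at most
\[
n_q=4q\exp\Big(\frac B2+\sqrt{2B\log4q}\Big)
\]
eigenvalues below $1-1/q$.
\end{lem}
\begin{proof}
Let $\cT f=\E[f(X)\mid Z^\xi]$, so that $\cE_\xi(f)=\|f\|^2-\|\cT f\|^2$. Put $\tau=B/2+\sqrt{2B\log4q}$. With $\Lambda$ from \eqref{eq:lik}, write $\cT=\cT_1+\cT_2$, where
\[
\cT_1f=\E\big[f(X)\one\{\Lambda(X,Z^\xi)\le e^\tau\}\mid Z^\xi\big].
\]
Given $X$, the variable $\log\Lambda(X,Z^\xi)$ is Gaussian with mean at most $B/2$ and variance at most $B$. It exceeds $\tau$ with probability at most $1/(4q)$, so Jensen's inequality gives $\|\cT_2\|^2\le1/(4q)$.

Let $P_0$ be the law of pure noise and $\bar\Lambda=\int\Lambda\dd\pi$. With respect to $\pi\otimes(\bar\Lambda P_0)$, the operator $\cT_1$ has kernel $\Lambda\one\{\Lambda\le e^\tau\}/\bar\Lambda$. Its Hilbert--Schmidt norm therefore satisfies
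\[
\|\cT_1\|_{\rm HS}^2=\iint\frac{\Lambda^2\one\{\Lambda\le e^\tau\}}{\bar\Lambda}\dd\pi\dd P_0\le e^\tau.
\]
A unit eigenvector $f$ with eigenvalue below $1-1/q$ has $\|\cT f\|>q^{-1/2}$, and hence $\|\cT_1f\|^2\ge1/(4q)$. An orthonormal family of such vectors has at most $4qe^\tau$ members.
\end{proof}

We will use Araki's inequality \cite{Ara90}. Let $S,J$ be positive semidefinite and $q\ge1$. If $\phi$ is continuous and nondecreasing, $\phi(0)=0$, and $z\mapsto\phi(e^z)$ is convex, then
\begin{equation}\label{eq:araki}
\tr\phi\big((S^{1/2}JS^{1/2})^q\big)\le\tr\phi\big(S^{q/2}J^qS^{q/2}\big).
\end{equation}

\begin{prop}\label{prop:global}
Let $s\le1$, $q\ge2$ and $\lambda(1-e^{-qs})\ge q(1+s)$. Let $\Xi$ be the supremum of $\cE_{s\Pi}(f)/\cE_\xi(f)$ over nonzero $f\in L_0^2(\pi)$. Then
\[
\E\,\Xi^q\le48q^2B\exp\Big(\frac B2+\sqrt{2B\log4q}\Big).
\]
\end{prop}
\begin{proof}
By separability and monotone convergence, it suffices to prove the bound on $\mathcal V$. This time we do not average over the marks. Put
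\[
\mu_{[\theta]}=(1-\theta)\xi+s\Pi_{\le\theta},\qquad S_\theta=\cE_\xi^{-1/2}\,\cE_{\mu_{[\theta]}}\,\cE_\xi^{-1/2},\qquad\Phi(S)=\tr(S^q-4I)_+.
\]
Then $\Phi(S_0)=\Phi(I)=0$, and the supremum over $\mathcal V$ is $\|S_1\|$.

Write $S=S_\theta$ and $P=(S^q-4I)_+$, and let $E$ be the projection onto the range of $P$. Since $S\preceq\cE_\xi^{-1}$ and $(1-1/q)^{-q}\le4$, lemma \ref{lem:count} and the min-max principle give $\tr E\le n_q$.

\emph{Jumps.} A new sensor at $t$ changes $S$ into $S'=S^{1/2}JS^{1/2}$, where $J=I-G_t$ and $G_t$ is defined by
\[
S^{1/2}G_tS^{1/2}=\cE_\xi^{-1/2}D_t^{\mu_{[\theta]}}\cE_\xi^{-1/2}.
\]
By lemma \ref{lem:calculus}(iii), $0\preceq G_t\preceq(1-e^{-s})I\preceq sI$. The matrix $S^{q/2}J^qS^{q/2}$ has the same eigenvalues as $J^{q/2}S^qJ^{q/2}$, and
\[
J^{q/2}S^qJ^{q/2}\preceq J^{q/2}PJ^{q/2}+4I.
\]
Thus \eqref{eq:araki} with $\phi(z)=(z-4)_+$ gives $\Phi(S')\le\tr(PJ^q)$. By convexity, $(1-z)^q\le1-z(1-e^{-qs})/s$ for $0\le z\le1-e^{-s}$. Therefore
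\begin{equation}\label{eq:jump}
\Phi(S')-\Phi(S)\le-\frac{1-e^{-qs}}s\tr(PG_t).
\end{equation}

\emph{Drift.} Put $\bar G=\int G_t\dd\xi\preceq sBI$. Between jumps $S_\theta$ is Lipschitz, and lemma \ref{lem:calculus}(i),(ii) give $\dot S\preceq\frac{1+s}sS^{1/2}\bar GS^{1/2}$. The function $\Phi$ is convex and has the subgradient $qES^{q-1}\succeq0$ at $S$. So for almost every $\theta$,
\begin{equation}\label{eq:drift}
\frac{\dd}{\dd\theta}\Phi(S_\theta)\le\frac{q(1+s)}s\tr\big((P+4E)\bar G\big)\le\frac{q(1+s)}s\tr(P\bar G)+8qn_qB.
\end{equation}

Jumps arrive with intensity $\lambda\dd\xi(t)\dd\theta$. By the assumption on $\lambda$, the compensator of \eqref{eq:jump} outweighs the first term on the right of \eqref{eq:drift}. Since $\Phi(S_\theta)$ is bounded, the compensation formula gives $\E\Phi(S_1)\le8qn_qB$. Finally, $\E\|S_1\|^q\le4+\E\Phi(S_1)\le12qn_qB$.
\end{proof}

\subsection{Conditional entropy}

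\begin{prop}\label{prop:entropy}
Let $L\ge2$, $0<a<1/5$ and $s\lambda(1-5a)\ge1+s$. There is a random variable $R=R(\Pi)\ge0$ with $\E R\le e^{-L}(4s/a+9s\lambda B)$ such that, for all finite-valued functions $\Theta$ of $X$,
\[
\cH_{s\Pi}(\Theta)\le e^{16sL^2/a^3}\Big(\cH_\xi(\Theta)+\frac{4sL}a+R\Big).
\]
\end{prop}
\begin{proof}
Use lemma \ref{lem:order} with $\mu_0=0$, $x=a/\sqrt r$ and
\[
\kappa=\frac{s\lambda}{1+s}\Big(\frac{1-a}{1+a}\Big)^2\frac{1-e^{-x}}x.
\]
Then $b(0)\ge s\lambda(1-a)^5/(1+s)\ge1$. As before, the posterior $\varrho$ given $Z^{\mu_{[\theta]}}$ is independent of $\Pi_{>\theta}$.

Apply lemma \ref{lem:pac} to $\varrho$ and $\Pi_{>\theta}$, with $\nu=\varrho_k$. Multiply it by $\varrho(\Theta=k)\,s(1-a)^2/(2(1+s)rx)$ and sum over $k$. By lemma \ref{lem:calculus}(ii), the conditional expectation of the resulting left side bounds \eqref{eq:order} from above. On the right, $\sum_k\varrho(\Theta=k)\KL(\varrho_k\|\varrho)$ is the entropy of $\Theta$ under $\varrho$. Hence
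\[
h'(\theta)\le\frac{s}{2a\sqrt r}\Big(\frac{16L^2}{a^2}h(\theta)+4L+\E[R'_\theta\mid\Pi]\Big),
\]
where $R'_\theta$ does not depend on $\Theta$ and $\E R'_\theta\le e^{-L}(4+17a\sqrt r\lambda B)$. Gr\"onwall's lemma gives the claim.
\end{proof}

\subsection{From Poisson designs to exactly $N$ sensors}\label{sec:finish}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Take $s$ from \eqref{eq:sampled}, so that $s\le2B/N$, and choose $\lambda$ by $s\lambda=1+\eps/2$. Extend $t_1,\dots,t_N$ to an i.i.d.\ sequence, and let $\Pi$ consist of its first $N'$ terms, where $N'$ is an independent Poisson variable of mean $\lambda B\le(1-\eps/4)N$. In all three cases,
\[
\P(N'>N)\le e^{-\eps^2N/32}\le\alpha/2.
\]
If $N'\le N$, then $\eta_N\ge s\Pi$. By monotonicity, it remains to prove each claim for $s\Pi$ with failure probability $\alpha/2$. We use $e^{\delta/2}\le1+\delta\le2$ and
\begin{equation}\label{eq:slack}
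s\lambda(1-\eps/6)\ge1+\eps/4\ge1+s.
\end{equation}

(a) Apply proposition \ref{prop:local} with $\mu_0=0$, $v=1$, $\omega=0$, $a=\eps/6$ and $L=2+\log\frac B{\alpha\beta}$. Then $2sL/a\le\delta/2$ and $\E R\le\alpha\beta/4$. By Markov's inequality, $R\le\beta/2$ with probability at least $1-\alpha/2$.

(b) Take $q=\eps/(3s)\ge\frac C{6\delta}(B+\log\frac1{\alpha\delta})$. By \eqref{eq:slack} and $(1-e^{-x})/x\ge1-x/2$, proposition \ref{prop:global} applies. Since $\sqrt{2B\log4q}\le B/2+\log4q$ and $q^3e^{-q\delta/4}\le87\delta^{-3}$,
\[
\P(\Xi>1+\delta)\le192\,q^3e^{2B-q\delta/2}\le192\cdot87\,\delta^{-3}e^{2B-q\delta/4}\le\alpha/2.
\]

(c) Apply proposition \ref{prop:entropy} with $a=\eps/30$ and $L=\log\frac{120B}{\alpha\delta}$. The assumption on $N$ gives $s\le a^3\delta/(32L^2)$. So the exponent is at most $\delta/2$, and $4sL/a\le\delta/4$. Also $\E R\le15Be^{-L}=\alpha\delta/8$, so $R\le\delta/4$ with probability at least $1-\alpha/2$.
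\end{proof}

\begin{proof}[Proof of the upper bounds in theorem \ref{thm:sharp}]
For (b), fix $c>1/(2\psi\log(1+\delta))$ and let $N=\lceil cB^2\rceil$. By \eqref{eq:psi} we can choose $0<x<y$, and then $0<\eps'<\eps$, with
\[
\frac{cx\log(1+\delta)}{1+\eps}>\frac12,\qquad(1+\eps')(1-e^{-x})>x.
\]
Put $\lambda=(1+\eps')/s$ and $q=x/s\sim cxB/(1+\eps)$. Since $s\to0$ as $B\to\infty$, proposition \ref{prop:global} applies for large $B$. It gives
\[
\P(\Xi>1+\delta)\le\exp\big(B/2+o(B)-q\log(1+\delta)\big)\to0,
\]
uniformly over models and schedules. In the coupling above, $\P(N'>N)\to0$ as well, because $\eps'<\eps$.

For (a), use (b) together with $\psi\ge\eps/2$ if $\ell=B/2$. Otherwise use theorem \ref{thm:upper}(a) with $\alpha=\frac12$.
\end{proof}

\section{Proving the lower bound using random codes}\label{sec:lower}

Since $\psi\le2\eps$ and $1+20\delta/\eps\le1.2$, the following proposition completes the proof of theorem \ref{thm:sharp}.

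\begin{prop}
Fix $0<\eps\le1$, $0<\delta\le\eps/100$ and $0<\gamma<\frac12$. For all sufficiently large $B$ and all $0\le\beta\le\delta^2$,
\[
N^\star(B,\eps,\delta,\beta)>N:=\Big\lfloor\frac{(1-2\gamma)B\ell}{\psi\delta(1+20\delta/\eps)}\Big\rfloor.
\]
\end{prop}
\begin{proof}
All asymptotics refer to $B\to\infty$ and are uniform in $\beta$ and in the design. Note that $\log B\le\ell\le B/2$.

\emph{Step 1: constants.} With $y$ from \eqref{eq:psi}, put $\chi=1-(1+\eps)e^{-y}=1-y/(e^y-1)$. Then
\[
\chi\ge\frac y{2+y}\ge\frac\eps3,\qquad1-e^{-y}-ye^{-y}=\psi\chi.
\]
Set $u=(1+20\delta/\eps)\delta/\chi\le3.6\,\delta/\eps$ and $w_0=(1-\chi)u$.

Let $m(z)$ be the minimum mean squared error for a uniform sign that is read with precision $z$. Lemma \ref{lem:calculus} and Jensen's inequality give $m\le1$ and $-m'(z)\ge m(z)^2\ge e^{-2z}$. Hence
\[
m(w_0)-(1+\delta)m(u)\ge e^{-2u}\chi u-\delta\ge\delta\Big[\Big(1-\frac{7.2\,\delta}\eps\Big)\Big(1+\frac{20\delta}\eps\Big)-1\Big]\ge11\delta^2.
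\]
By continuity we can fix $w>w_0$ with
\begin{equation}\label{eq:margin}
m(w)-(1+\delta)m(u)\ge10\delta^2.
\end{equation}

\emph{Step 2: the model.} Let $\xi$ be uniform with mass $B$, and divide $[0,T]$ into $n=\lceil B^5\rceil$ equal cells. Put
\[
M=\lfloor e^{(1-\gamma/2)B/2}\rfloor,\qquad K=\lfloor B^{1-\gamma/2}\rfloor,\qquad p=u/B.
\]
Independently for each $j\le M$ and each cell, draw a uniform sign and a label in $\{0,\dots,K\}$, where each nonzero label has probability $p$. The signs define a function $c_j:[0,T]\to\{-1,1\}$. The cells with label $k$ form a set $A_{jk}$.

The signal $X=(J,\sigma_1,\dots,\sigma_K)$ is uniform on $\{1,\dots,M\}\times\{-1,1\}^K$, and
\[
Y_t=\begin{cases}c_J(t),&t\in A_{J0},\\ \sigma_k,&t\in A_{Jk},\ k\ge1.\end{cases}
\]
With probability $1-o(1)$ over the construction,
\begin{equation}\label{eq:code}
|\xi(A_{jk})-u|\le B^{-1/2},\qquad\Big|\int c_jc_{j'}\dd\xi\Big|\le B^{-1/2}\qquad\text{for all }k\ge1,\ j\ne j'.
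\end{equation}
Indeed, there are at most $2e^B$ conditions, and by Hoeffding's inequality each fails with probability at most $2e^{-B^2/2}$.

\emph{Step 3: a fixed design often starves a set.} Only the mass that a design gives to each cell matters. Fix a design $\eta$ on at most $N$ cells with $|\eta|\le(1+\eps)B+1$, and add cells of mass zero until it has exactly $N$. For $k\ge1$, call $A_{jk}$ \emph{starved} if $\eta(A_{jk})\le w$.

The indicators that these $N$ cells belong to $A_{jk}$ are independent Bernoulli$(p)$ variables. Let $S$ be their sum, and let $\P'$ be the law under which their parameter is $p'=pe^{-y}$. Under $\P'$ the mean of $\eta(A_{jk})$ is at most $w_0+o(1)$. By Markov's inequality, $\P'(\text{starved})\ge2c$ for a constant $c>0$. By Chebyshev's inequality, $S\ge Np'-\sqrt{Np'/c}$ with $\P'$-probability at least $1-c$. Moreover,
\[
\frac{\dd\P}{\dd\P'}\ge e^{yS}\Big(\frac{1-p}{1-p'}\Big)^N.
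\]
Since $p\to0$ and $Np\to\infty$, it follows that
\[
\P(A_{jk}\text{ is starved})\ge\exp\big(-(1+o(1))Np\,(1-e^{-y}-ye^{-y})\big)\ge e^{-(1-\gamma)\ell}=:p_0.
\]
The last step uses $Np\psi\chi\le(1-2\gamma)\ell$. Note that the weights of $\eta$ were arbitrary.

\emph{Step 4: every design starves many sets.} Let $\cJ(\eta)$ be the set of indices $j$ for which some $A_{jk}$ is starved. For fixed $j$, the masses $\eta(A_{jk})$ are negatively associated. This holds because the label indicators of one cell are negatively associated, and the property survives independent unions and increasing functions of disjoint sets of variables \cite{JP83}. Consequently
\[
\P(j\in\cJ(\eta))\ge1-(1-p_0)^K\ge p_1:=\tfrac12\min\{1,Kp_0\}.
\]
These events are independent over $j$, and $Mp_1\ge\frac14e^{\gamma B/4}$. Chernoff's bound gives
\[
\P\big(|\cJ(\eta)|<Mp_1/2\big)\le\exp\big(-e^{\gamma B/4}/32\big).
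\]
Only $\exp(O(B^2\log B))$ of the designs in step 3 have all their masses in $N^{-1}\mathbb Z$. We can therefore fix a construction for which \eqref{eq:code} holds and all these designs satisfy $|\cJ(\eta)|\ge Mp_1/2$.

Now let $\eta$ be any design on at most $N$ points with $|\eta|\le(1+\eps)B$. Rounding its masses up to $N^{-1}\mathbb Z$ adds at most $1$ to its budget and can only shrink $\cJ(\eta)$. So $\cJ=\cJ(\eta)$ also has at least $Mp_1/2$ elements.

\emph{Step 5: a target on which the design fails.} For $j\in\cJ$ choose a starved set $A_j=A_{j,k(j)}$, and put
\[
f(X)=\sum_{j\in\cJ}\one\{J=j\}\,\sigma_{k(j)}.
\]
Then $\|f\|_\infty=1$. Even if $J=j$ is revealed, the design reads $\sigma_{k(j)}$ with total precision at most $w$. Therefore $\cE_\eta(f)\ge m(w)|\cJ|/M$.

Under $\xi$, say that $j$ \emph{passes} if $\int c_j\dd Z^\xi>(1-\gamma/8)B$. Given $X$, this statistic is Gaussian with variance $B$. By \eqref{eq:code}, its mean is $B\one\{J=j\}+O(K)$. So the true index passes with probability $1-o(1)$, while any other given index passes with probability at most $e^{-(1-\gamma/4-o(1))B/2}=o(1/M)$.

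If exactly one index $j$ passes and $j\in\cJ$, estimate $f$ by $\tanh\int_{A_j}\dd Z^\xi$. Otherwise estimate it by $0$. Given $J=j\in\cJ$, the mean squared error is at most $m(\xi(A_j))+o(1)=m(u)+o(1)$. Given $J\notin\cJ$, it is at most $|\cJ|\cdot o(1/M)$. Thus $\cE_\xi(f)\le(m(u)+o(1))|\cJ|/M$. Together with \eqref{eq:margin}, this gives
\[
\cE_\eta(f)-(1+\delta)\cE_\xi(f)\ge9\delta^2\,\frac{|\cJ|}M>\delta^2\min\{1,Kp_0\}\ge\beta.
\]
The last inequality holds because $\beta\le\delta^2$, $p_0\ge(\beta/B)^{1-\gamma}\ge\beta B^{\gamma-1}$ and $KB^{\gamma-1}\to\infty$. Hence $\eta$ is not a $(\delta,\beta)$-substitute for $\xi$.
\end{proof}

\section{Consequences for stochastic filtering}\label{sec:filter}

\subsection{Matching the filter at all times}
The filter at time $t$ uses the restriction $\mu^t$ of a schedule $\mu$ to $[0,t]$.

\begin{cor}\label{cor:times}
In theorem \ref{thm:upper}, enlarge $C$ and replace the condition on $N$ in (a) by $N\ge\frac{CB}{\eps\delta}\log\frac B{\alpha\beta\delta}$. Then each conclusion holds, with probability at least $1-\alpha$, for all pairs $(\eta_N^t,\xi^t)$, $t\in[0,T]$, simultaneously.
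\end{cor}
\begin{proof}
Put $\delta'=\delta/4$ and $\tau_j=\inf\{t:\xi[0,t]\ge j\delta'\}$ for $1\le j\le B/\delta'$. The restriction of $\Pi$ to $[0,\tau_j]$ is Poisson with intensity $\lambda\xi^{\tau_j}$, and the propositions of section \ref{sec:upper} only require a budget of at most $B$. Run the proof of theorem \ref{thm:upper} for each $j$, with tolerance $\delta'$ and failure probability $\alpha\delta'/B$.

Given $t$, let $j=\lfloor\xi[0,t]/\delta'\rfloor$, and read both restrictions to $[0,\tau_0]$ as zero if $j=0$. Then $\eta_N^t\ge\eta_N^{\tau_j}$, and $F_{\xi^{\tau_j}}\le e^{\delta'}F_{\xi^t}$ by lemma \ref{lem:calculus}(iii). Finally, $(1+\delta')e^{\delta'}\le1+\delta$.
\end{proof}

Under \eqref{eq:bounded}, this answers the sampling question of \cite{PSW25} for variance criteria. Let $U(\mu)$ be any nondecreasing, positively homogeneous function of the errors $\cE_{\mu^t}(f)$. Examples are the expected terminal variance, the expected integrated variance, and the worst error over a family of targets. On the single event of part (b),
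\[
U(\eta_N)\le(1+\delta)\,U(\xi)\qquad\text{for every such }U.
\]
If $\xi$ minimises $U$ at budget $B$, then the sampled design, which has budget $(1+\eps)B$, is within a factor $1+\delta$ of every design of budget $B$, whatever its number of points.

\subsection{Diffusive signals}\label{sec:diffusion}
Theorem \ref{thm:sharp} concerns the worst model. When posterior variances are small, proposition \ref{prop:local} needs fewer sensors.

\begin{cor}\label{cor:diffusion}
Assume \eqref{eq:bounded}, and suppose that $\E\exp\big(|Y_t-Y_{t'}|^2/(c_0|t-t'|)\big)\le2$ for all $t\ne t'$. Let $B\ge2$ and $\eps,\delta,\beta\in(0,1]$. Every schedule of budget $B$ has a $(\delta,\beta)$-substitute of budget at most $(1+2\eps)B$ on at most $C_1\sqrt B\log^2(B/\beta)$ points, where $C_1$ depends only on $c_0T,d,\eps,\delta$.
\end{cor}
\begin{proof}
The constants $C_2,C_3$ below are large and depend on the same quantities as $C_1$. Let $\mu_0$ divide the mass $\eps B$ equally among $\lceil\sqrt B\rceil$ equally spaced times. Let $U_t$ be the squared distance between $Y_t$ and the reading of $\mu_0$ nearest in time. Then $\E e^{U_t/\varsigma}\le2$ with $\varsigma=C_2/\sqrt B$.

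Under any $\mu\ge\mu_0$, the variance $V_t$ is at most the conditional mean of $U_t$ given $(Z^{\mu_0},Z^{\mu-\mu_0})$. For $v=2\varsigma L$, Jensen's inequality gives
\[
\E[V_t\one\{V_t>v\}]\le2\,\E(U_t-v/2)_+\le4\varsigma e^{-L}=:\omega.
\]
Apply proposition \ref{prop:local} with $L=C_3\log(B/\beta)$, $a=\eps/6$, $s=\eps\delta/(24vL)$ and $s\lambda=1+\eps/2$. The exponent is $\delta/2$ and $\E R\le\beta/8$, so $\P(R>\beta/2)\le\frac14$. By Chebyshev's inequality, $\P(s|\Pi|>(1+\eps)B)\le8s/(\eps^2B)\le\frac14$. Outside these two events, $\mu_0+s\Pi$ is the required substitute, and it has at most $\lceil\sqrt B\rceil+2B/s$ points.
\end{proof}

\greybox{Here $|Y_t-Y_{t'}|\le|t-t'|+|W'_t-W'_{t'}|$, so corollary \ref{cor:diffusion} applies. We spend a small part of the budget on a uniform grid and draw the remaining times from the schedule. For fixed tolerances, $O(\sqrt B\log^2B)$ readings then serve every bounded functional of the path, even if the schedule is singular. Constructing this design requires neither the Zakai equation nor knowledge of the questions that will be asked.}

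\section{Conclusion}\label{sec:conclusion}
For Gaussian noise and bounded observation maps, a sensor schedule can be replaced by one finite design, with a slightly larger budget, for all targets at once. At small fixed tolerances and large $B$, the worst-case cost is of order $B\log B$ sensors if an additive error is allowed, and of order $B^2$ if it is not. Section \ref{sec:upper} never uses the order of $[0,T]$, so theorem \ref{thm:upper} also holds for sensors on a spatial domain. Several questions remain open.
\begin{itemize}
\item In the logarithmic regime we have determined $N^\star$ only up to an absolute constant.
\item We have no matching lower bound for theorem \ref{thm:upper}(c). That statement also concerns finite-valued quantities only, and not differential entropies.
\item Unbounded observation maps and general loss functions are not covered.
\item All schedules here are fixed in advance. Our arguments do not apply when the schedule reacts to the data.
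\end{itemize}

\appendix
\section{Useful lemmata and statements}\label{sec:app}
In both lemmata, $\Pi'$ is a Poisson process on $[0,T]$ with finite intensity measure $\zeta$, and $x>0$, $L\ge2$. The first is a matrix Chernoff bound \cite{Tro12}, made dimension-free by the device of \cite{HKZ12}.

\begin{lem}\label{lem:chernoff}
Let $A_t\succeq0$ be a measurable family of operators on a separable Hilbert space, with $\tr A_t\le1$. Then $M=(1-e^{-x})\int A_t\dd\zeta-x\int A_t\dd\Pi'$ satisfies
\[
\E(\lambda_{\max}(M)-L)_+\le\tfrac12e^{-L}x^2|\zeta|.
\]
\end{lem}
\begin{proof}
By compression and monotone convergence we may assume that the dimension is finite. For independent symmetric random matrices $M_i$, \cite[Lemma 3.4]{Tro12} states that $\E\tr\exp\sum_iM_i\le\tr\exp\sum_i\log\E e^{M_i}$. Split $\Pi'$ into $n$ independent processes of intensity $\zeta/n$, and let $n\to\infty$. This gives
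\[
\E\tr e^M\le\tr\exp\int\big((1-e^{-x})A_t+e^{-xA_t}-I\big)\dd\zeta\le\tr I,
\]
because $0\preceq A_t\preceq I$ makes the integrand negative semidefinite. Hence
\[
\E\tr(e^M-I-M)\le-\E\tr M\le(x-1+e^{-x})|\zeta|\le\tfrac12x^2|\zeta|.
\]
It remains to note that $(z-L)_+\le e^{-L}(e^z-1-z)$ for all real $z$.
\end{proof}

The second lemma combines the PAC-Bayes argument \cite{Cat07} with Maurey's sampling method at several scales, as used for restricted isometries in \cite{HR16}.

\begin{lem}\label{lem:pac}
Assume \eqref{eq:bounded}. Let $\varrho$ be a probability measure on $\cX$, let $0<a<1$, and put $u_\nu(t)=|\E_\nu Y_t-\E_\varrho Y_t|$. There is a random variable $R'\ge0$ with $\E R'\le e^{-L}(4+17x|\zeta|)$ such that, for all probability measures $\nu$ on $\cX$,
\[
\frac{1-e^{-x}}{(1+a)^2}\int u_\nu^2\dd\zeta-\frac{x}{(1-a)^2}\int u_\nu^2\dd\Pi'\le\frac{16L^2}{a^2}\KL(\nu\|\varrho)+4L+R'.
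\]
\end{lem}
\begin{proof}
For $z\in[e^{-L/2},2]$ put $k=k(z)=\lceil8L/(az)^2\rceil$. For $\mathbf x=(x_1,\dots,x_k)\in\cX^k$ let
\[
E_z(\mathbf x)=\Big\{t:\Big|\frac1k\sum_{i\le k}Y(t,x_i)-\E_\varrho Y_t\Big|>z\Big\}.
\]
By the Laplace transform of the Poisson law, the variable
\[
W_z=\int\exp\big((1-e^{-x})\zeta(E_z(\mathbf x))-x\Pi'(E_z(\mathbf x))\big)\dd\varrho^{\otimes k}(\mathbf x)
\]
has mean $1$. Put $G_z(t)=\nu^{\otimes k}\{\mathbf x:t\in E_z(\mathbf x)\}$. The Donsker--Varadhan inequality and $\log W_z\le L+e^{-L}W_z$ give
\begin{equation}\label{eq:dv}
(1-e^{-x})\int G_z\dd\zeta-x\int G_z\dd\Pi'\le k\,\KL(\nu\|\varrho)+L+e^{-L}W_z.
\end{equation}

By \cite[Theorem 3.5]{Pin94}, an average of $k$ i.i.d.\ vectors in the unit ball is at distance at least $az$ from its mean with probability at most $2e^{-k(az)^2/8}\le2e^{-L}$. Thus
\[
\one\{u_\nu>(1+a)z\}-2e^{-L}\le G_z\le\one\{u_\nu>(1-a)z\}+2e^{-L}.
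\]
Integrate against $2z\dd z$ over $[e^{-L/2},2]$. Since $u_\nu\le2$, we obtain
\[
\frac{u_\nu^2}{(1+a)^2}-9e^{-L}\le\int2zG_z\dd z\le\frac{u_\nu^2}{(1-a)^2}+8e^{-L}.
\]
Also $\int2zk(z)\dd z\le4+16La^{-2}(\log2+L/2)\le16L^2/a^2$. Integrating \eqref{eq:dv} in the same way proves the claim, with
\[
R'=e^{-L}\Big(\int2zW_z\dd z+9x|\zeta|+8x|\Pi'|\Big).\qedhere
\]
\end{proof}

\end{document}
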